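# Only the average vector field fully accelerates: a dichotomy for linear discrete gradients with constant momentum and $O(1/L)$ steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The weak discrete gradient (wDG) framework turns the classical discrete gradients into momentum methods. For $L$-smooth strongly convex functions with condition number $\kappa$, it guarantees the convergence factor $1-\Theta(\kappa^{-1/2})$ for the average vector field (AVF), but only $1-\Theta(\kappa^{-1})$ for the Gonzalez and Itoh–Abe discrete gradients. We determine the true order for every continuous discrete gradient that is linear in the objective, local, and covariant under translations and dilations. With constant momentum and a constant step size $O(1/L)$, the best worst-case factor is $1-\Theta(\kappa^{-1/2})$ for the AVF and $1-\Theta(\kappa^{-2/3})$ for every other such discrete gradient. No choice of wDG parameters certifies the latter rate. For the Itoh–Abe method in dimension $d\ge3$ and sufficiently large $\kappa$, the factor is $1-\Theta((\kappa\log d)^{-2/3})$, already on quadratics.

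**Keywords** Convex optimization · Discrete gradient · Accelerated gradient method · Lower bound

## 1 Introduction

We study the minimization of $f\in\mathcal F_{\mu,L}$, the class of $\mu$-strongly convex functions on $\mathbb R^d$ with $L$-Lipschitz gradient. We write $\kappa=L/\mu$, and $x^*$ and $f^*$ denote a minimizer and the minimum.

A discrete gradient is a two-point approximation of $\nabla f$ that obeys the chain rule exactly:

$$\langle\bar\nabla f(y,z),y-z\rangle=f(y)-f(z).\tag{1}$$

The classical examples are those of Gonzalez [3] and Itoh–Abe [4], and the average vector field (AVF) [5]. Applied to the gradient flow, they give descent methods whose rates were analyzed in [6]. The weak discrete gradient (wDG) framework of Ushiyama–Sato–Matsuo [2] applies them to accelerated flows. In the strongly convex case, the resulting scheme can be written as

$$z^{(k)}=x^{(k)}+m\,(x^{(k)}-x^{(k-1)}),\qquad x^{(k+1)}=z^{(k)}-s\,\bar\nabla f(x^{(k+1)},z^{(k)}),\tag{2}$$

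with a step size $s>0$ and a momentum $m\in[0,1]$.

The guaranteed factor per iteration is $1-\Theta(\kappa^{-1/2})$ for the AVF, $1-\Theta(\kappa^{-1})$ for Gonzalez, and $1-\Theta(d^{-1/2}\kappa^{-1})$ for Itoh–Abe. The recent Riemannian extension [7] has parameters of the same orders for the last two. The Itoh–Abe scheme also behaved poorly in the experiments of [1]. However, it seems not to have been asked which discrete gradients actually accelerate, and by how much.

We answer this for *linear* discrete gradients (Definition 2), a class that contains the three classical examples. The question divides into three issues.

1. **Reach of the wDG framework:** The AVF is the only linear discrete gradient that is a wDG on all of $\mathcal F_{0,L}$. For any other, wDG parameters valid on $\mathcal F_{\mu,L}$ certify at best $1-O(\kappa^{-1})$.
2. **Convergence beyond the wDG guarantee:** Every linear discrete gradient attains $1-\Omega(\kappa^{-2/3})$. Without strong convexity, it attains the error $O(N^{-3/2})$ in $N$ steps, with a step size depending on $N$.
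3. **The optimal rate:** Among constant parameters with $s=O(1/L)$, the exponent $2/3$ cannot be improved for any linear discrete gradient other than the AVF.

Section 3 treats Issue 1, and Sect. 4 treats Issues 2 and 3. The longer proofs are in the appendices.

Several ingredients come from earlier work. Our convergence proofs perturb Nesterov's Lyapunov argument [8] by a relative gradient error. Such errors were studied in [9, 10]; what we need here is a loss that is quadratic in the error. Periodic orbits were used to disprove acceleration of the heavy-ball method in [11, 12]. Those orbits use exact gradients, with which (2) does accelerate, so a different mechanism is required. The logarithmic bound for a coordinate sweep uses the dyadic argument of Cheung–Cole [13], and the sharpness of such logarithms for successive over-relaxation goes back to Oswald [14]. Finally, Lemma 2 adapts the density argument behind the axiomatic characterization of Aumann–Shapley prices [15, 16].

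## 2 Preliminary: weak discrete gradient [1, 2]

**Definition 1** A map $\bar\nabla f$ with $\bar\nabla f(x,x)=\nabla f(x)$ is a *wDG of $f$* with parameters $(\alpha,\beta,\gamma)$, where $\alpha\ge0$ and $\beta+\gamma\ge0$, if for all $x,y,z$,

$$f(y)-f(x)\le\langle\bar\nabla f(y,z),y-x\rangle+\alpha\|y-z\|^2-\beta\|z-x\|^2-\gamma\|y-x\|^2.\tag{3}$$

Let $\Pi$ be the orthogonal projection onto the span of $y-z$, and let $z^{[j]}=(y_1,\dots,y_j,z_{j+1},\dots,z_d)$. The classical discrete gradients can be written as

$$\begin{aligned}
\nabla_{\rm AVF}f(y,z)&=\int_0^1\nabla f(z+t(y-z))\,dt,\\
\nabla_{\rm G}f(y,z)&=(I-\Pi)\nabla f\big(\tfrac{y+z}2\big)+\Pi\,\nabla_{\rm AVF}f(y,z),\\
(\nabla_{\rm IA}f(y,z))_i&=\int_0^1\partial_if\big(z^{[i-1]}+t(z^{[i]}-z^{[i-1]})\big)\,dt.
\end{aligned}\tag{4}$$

On $\mathcal F_{\mu,L}$ they are wDGs with the following parameters [1, Proposition 1]. The last two rows require $\mu>0$.

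| | $\alpha$ | $\beta$ | $\gamma$ |
|---|---|---|---|
| AVF | $L/6+\mu/12$ | $\mu/4$ | $\mu/4$ |
| Gonzalez | $(L+\mu)/8+(L-\mu)^2/(16\mu)$ | $\mu/4$ | $0$ |
| Itoh–Abe | $dL^2/\mu-\mu/4$ | $\mu/2$ | $-\mu/4$ |

**Proposition 1** ([2, Theorem 5.5]) *Let $\bar\nabla f$ be a wDG of a strongly convex $f$ with $\beta+\gamma>0$, and put $\eta=\sqrt{2(\beta+\gamma)}\,h$. If $0<h\le\bar h:=(\sqrt{2(\alpha+\gamma)}-\sqrt{2(\beta+\gamma)})^{-1}$, then the solutions of*

$$\begin{cases}
x^{(k+1)}-x^{(k)}=\eta\,(v^{(k+1)}-x^{(k+1)}),\\[2pt]
v^{(k+1)}-v^{(k)}=\eta\Big(\dfrac{\beta z^{(k)}+\gamma x^{(k+1)}}{\beta+\gamma}-v^{(k+1)}-\dfrac{\bar\nabla f(x^{(k+1)},z^{(k)})}{2(\beta+\gamma)}\Big),\\[2pt]
z^{(k)}-x^{(k)}=\eta\,(x^{(k)}+v^{(k)}-2z^{(k)})
\end{cases}\tag{5}$$

*satisfy $f(x^{(k)})-f^*=O((1+\eta)^{-k})$. At $h=\bar h$, the factor equals $1-\sqrt{(\beta+\gamma)/(\alpha+\gamma)}$.*

Substituting $v^{(k)}=x^{(k)}+(x^{(k)}-x^{(k-1)})/\eta$, which also defines $x^{(-1)}$, turns (5) into (2) with

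$$m=\frac1{1+2\eta},\qquad s=\frac{h^2}{1+2\eta+2\beta h^2}.\tag{6}$$

## 3 Linear discrete gradients

### 3.1 Target methods

**Definition 2** A *linear discrete gradient* on $\mathbb R^d$ assigns to each $f\in C^1(\mathbb R^d)$ a continuous map $\bar\nabla f:\mathbb R^d\times\mathbb R^d\to\mathbb R^d$ with the following properties.

- **(D1)** The chain rule (1) holds.
- **(D2)** The assignment $f\mapsto\bar\nabla f$ is linear.
- **(D3)** There is $K\ge1$, independent of $f,y,z$, such that
$$\|\bar\nabla f(y,z)-\nabla f(z)\|\le K\max_{\|x-z\|\le K\|y-z\|}\|\nabla f(x)-\nabla f(z)\|.$$
- **(D4)** If $\tilde f(x)=f(c+rx)$ with $c\in\mathbb R^d$ and $r>0$, then $\bar\nabla\tilde f(y,z)=r\,\bar\nabla f(c+ry,c+rz)$.

By (4), the three classical examples belong to this class. So do Itoh–Abe gradients with other coordinate orders, and all affine combinations of members, such as the symmetrized Itoh–Abe gradient.

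For $d\ge2$ these examples are distinct. With $f=x_1^2x_2$, $z=0$ and $y=(1,1)$, the AVF, Gonzalez, Itoh–Abe and symmetrized Itoh–Abe gradients are $(\frac23,\frac13)$, $(\frac58,\frac38)$, $(0,1)$ and $(\frac12,\frac12)$, respectively.

Let $\lambda$ be the smallest constant such that

$$\|\bar\nabla f(y,z)-\nabla f(z)\|\le\lambda L\|y-z\|\tag{7}$$

whenever $\nabla f$ is $L$-Lipschitz.

**Lemma 1** *Every linear discrete gradient has $\frac12\le\lambda\le K^2$. Moreover, $\lambda\le1/\sqrt2$ for $\nabla_{\rm G}$, and $\lambda\le\lceil\log_2d\rceil+\frac12$ for $\nabla_{\rm IA}$.*

If $s\lambda L<1$, the implicit equation in (2) is solvable by Brouwer's theorem. Indeed, $y\mapsto z-s\bar\nabla f(y,z)$ preserves the ball about $z$ of radius $s\|\nabla f(z)\|/(1-s\lambda L)$.

### 3.2 What the wDG framework can certify

For $\phi:\mathbb R\to\mathbb R$, let $\phi_a(x)=\phi(\langle a,x\rangle)$. The gradient of this ridge function is parallel to $a$, and so is its AVF. Every other linear discrete gradient deflects some convex ridge function.

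**Lemma 2** *Let $\bar\nabla\ne\nabla_{\rm AVF}$ be a linear discrete gradient. There are unit vectors $w,a,p$ and a smooth $\phi$ with $\phi(0)=\phi'(0)=0$ and $0\le\phi''\le1$ such that*

$$\langle a,w\rangle\ne0,\qquad\langle a,p\rangle=0,\qquad\langle\bar\nabla\phi_a(w,0),p\rangle<0.$$

As a first consequence, the terms of order $L^2/\mu$ in the table are unavoidable.

**Theorem 1** *Let $\bar\nabla\ne\nabla_{\rm AVF}$ be a linear discrete gradient, and let $0\le\mu<L$. If $\bar\nabla f$ is a wDG with the same parameters for all $f\in\mathcal F_{\mu,L}$, then*

$$\beta+\gamma\le\mu/2,\qquad\mu(\alpha+\gamma)\ge c\,(L-\mu)^2,$$

*where $c>0$ depends only on $\bar\nabla$. Hence no such parameters exist for $\mu=0$, and for $\mu>0$ the best factor in Proposition 1 is $1-O(\kappa^{-1})$.*

The proofs for this section are in Appendix A.

## 4 Convergence rates

### 4.1 Rates beyond the wDG guarantee

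**Theorem 2** (Strongly convex case) *Let $\bar\nabla$ be a linear discrete gradient and $f\in\mathcal F_{\mu,L}$ with $\mu>0$. Let $0<\tau\le\min\{1,\sqrt{s\mu}\}$ and $m=(1-\tau)/(1+\tau)$. For a solution of (2), put*

$$v^{(k)}=x^{(k-1)}+\frac{x^{(k)}-x^{(k-1)}}\tau,\qquad E^{(k)}=f(x^{(k)})-f^*+\frac{\tau^2}{2s}\|v^{(k)}-x^*\|^2.$$

*Then*

$$E^{(k+1)}\le\big(1-\tau+(s\lambda L)^2\big)E^{(k)}.$$

*In particular, for $s=\mu^{1/3}(2\lambda L)^{-4/3}$ and $\tau=\sqrt{s\mu}$, we have $s\lambda L\le\frac12$ and*

$$f(x^{(k)})-f^*\le\Big(1-\tfrac34(2\lambda\kappa)^{-2/3}\Big)^kE^{(0)}.$$

The tabulated $(\beta,\gamma)$ for Gonzalez and Itoh–Abe give, through (6), $\tau=\eta/(1+\eta)$ and $\mu/2\le\tau^2/s\le\mu$. Thus the existing schemes, including wDGIA_sc of [1], reach the exponent $2/3$ once $h$ is a small constant multiple of $\mu^{1/6}(\lambda L)^{-2/3}$.

For convex $f$, the scheme of [2, Theorem 5.4] can be written with $A_k=k^2h^2/4$ as

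$$\begin{cases}
A_{k+1}z^{(k)}=A_kx^{(k)}+(A_{k+1}-A_k)v^{(k)},\\
v^{(k+1)}=v^{(k)}-(A_{k+1}-A_k)\bar\nabla f(x^{(k+1)},z^{(k)}),\\
A_{k+1}x^{(k+1)}=A_kx^{(k)}+(A_{k+1}-A_k)v^{(k+1)}.
\end{cases}\tag{8}$$

By Theorem 1, the wDG theory on $\mathcal F_{0,L}$ covers only the AVF in our class. The next result covers the whole class.

**Theorem 3** (Convex case) *Let $\bar\nabla$ be a linear discrete gradient, and let $f\in\mathcal F_{0,L}$ have a minimizer. Given $N\ge1$, take $h^2=1/(\lambda L\sqrt{2N})$. Then every solution of (8) satisfies*

$$f(x^{(N)})-f^*\le\frac{5\lambda L\|v^{(0)}-x^*\|^2}{N^{3/2}}.$$

Both theorems are proved in Appendix B.

### 4.2 Failure of convergence for larger steps

From now on $\mu>0$, and we write

$$\delta=1-m,\qquad q=s\mu,\qquad\theta_0=\sqrt{\delta+q}.$$

Theorem 2 gives contraction only when $sL$ is at most of order $\sqrt\delta$. The next result shows that a restriction of this form is necessary for every member of the class except the AVF.

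**Theorem 4** (Periodic orbits) *Let $\bar\nabla\ne\nabla_{\rm AVF}$ be a linear discrete gradient. There are $c,C>0$, depending only on $\bar\nabla$, with the following property. If $\theta_0\le c$ and $sL\ge C\theta_0$, then (2) has a nonconstant periodic solution for some $f\in\mathcal F_{\mu,C\theta_0/s}\subset\mathcal F_{\mu,L}$.*

The orbit is an ellipse traversed in about $1/\theta_0$ steps. To sustain it against damping, the force must have nonzero circulation, which a gradient field cannot supply. We therefore place a small ridge near each iterate, with its normal perpendicular to the velocity. Such ridges are compatible with convexity, and their gradients do no work. By Lemma 2, their discrete gradients do.

For $\nabla_{\rm G}$ and $\nabla_{\rm IA}$, the map $y\mapsto\bar\nabla f(y,z)$ is Lipschitz with a constant proportional to that of $\nabla f$. After decreasing $c$, the implicit equation for the above $f$ is thus a contraction. The orbit is then the only solution with its initial values.

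For the Itoh–Abe method, a quadratic objective suffices.

**Theorem 5** (Divergence on quadratics) *There is an absolute constant $C$, and for each $d\ge3$ a constant $c_d>0$, with the following property. If $\theta_0\le c_d$ and $sL\ge C\theta_0/\log d$, then (2) with $\nabla_{\rm IA}$ has an exponentially growing solution for some quadratic $f\in\mathcal F_{\mu,L}$.*

Both constructions are given in Appendix C.

### 4.3 The dichotomy

Define the worst-case factor

$$\rho(s,m)=\sup\ \limsup_{k\to\infty}\big(f(x^{(k)})-f^*\big)^{1/k},$$

where the supremum runs over $f\in\mathcal F_{\mu,L}$ and all solutions $\{x^{(k)}\}_{k\ge-1}$ of (2). Fix $S\ge1$, and let

$$\rho^*=\inf\{\rho(s,m):0<sL\le S,\ 0\le m\le1\}.$$

The following estimate, proved in Appendix B.3, limits the speed for small steps or strong damping.

**Lemma 3** *For any linear discrete gradient, if $q\le\min\{1/36,1/(2\lambda)\}$, then $1-\rho(s,m)\le60q/(\delta+\sqrt q)$. The bound is witnessed by $f=\frac\mu2\|x\|^2$.*

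**Theorem 6** (Main result) *Fix $S\ge1$ and a linear discrete gradient $\bar\nabla$ on $\mathbb R^d$. As $\kappa\to\infty$,*

$$1-\rho^*=\begin{cases}\Theta(\kappa^{-1/2})&\text{if }\bar\nabla=\nabla_{\rm AVF},\\ \Theta(\kappa^{-2/3})&\text{otherwise},\end{cases}$$

*with constants depending on $\bar\nabla$ and $S$. For $\nabla_{\rm IA}$ with $d\ge3$ and $\kappa\ge\kappa_0(d,S)$, we have $1-\rho^*=\Theta((\kappa\log d)^{-2/3})$ with absolute constants. This last statement remains true if $f$ is restricted to quadratics.*

*Proof* For the AVF, Proposition 1 applies with $h=L^{-1/2}\le\bar h$, and (6) gives $sL\le1$. Hence $\rho^*\le(1+\kappa^{-1/2})^{-1}$. The other lower bounds on $1-\rho^*$ follow from Theorem 2 and Lemma 1, since the step used there has $sL\le1/(2\lambda)\le1$.

For the converse, take any admissible $(s,m)$ with $\rho(s,m)<1$. Since $q\le S/\kappa$, Lemma 3 applies for large $\kappa$. We have

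$$\delta+\sqrt q\ge\max\{\theta_0^2,\sqrt q\}\ge\theta_0^{2/3}q^{1/3},$$

and therefore

$$1-\rho(s,m)\le60\min\Big\{\sqrt q,\ \frac q{\theta_0^2},\ \Big(\frac q{\theta_0}\Big)^{2/3}\Big\}.$$

The first entry is at most $\sqrt{S/\kappa}$, which settles the AVF.

For any other $\bar\nabla$, Theorem 4 forces $\theta_0>c$ or $sL<C\theta_0$. In the former case, the second entry is at most $S/(c^2\kappa)$. In the latter case, the third entry is at most $(C/\kappa)^{2/3}$.

For $\nabla_{\rm IA}$, Theorem 5 replaces $c$ by $c_d$ and $C$ by $C/\log d$, and only quadratics are used. The term $S/(c_d^2\kappa)$ is at most $(\kappa\log d)^{-2/3}$ once $\kappa\ge\kappa_0(d,S)$. ∎

## 5 Summary and discussions

### 5.1 Issue 1: reach of the wDG framework

For a linear discrete gradient, three properties are equivalent: being the AVF, being a wDG with common parameters on $\mathcal F_{0,L}$, and having $1-\rho^*=\Theta(\kappa^{-1/2})$. Thus the wDG condition, introduced as a sufficient condition, detects full acceleration exactly within this class.

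Linearity cannot be dropped. For convex $f$, there is $t=t(y,z)\in[0,1]$ such that $(1-t)\nabla f(z)+t\nabla f(y)$ satisfies (1). The two gradients satisfy (3) with parameters $(L/2,\mu/2,0)$ and $(0,0,\mu/2)$, respectively. Averaging these inequalities and using $\|y-x\|^2\ge\frac12\|z-x\|^2-\|y-z\|^2$ gives the parameters $(L/2,\mu/4,0)$. This nonlinear discrete gradient therefore accelerates fully by Proposition 1.

### 5.2 Issue 2: convergence beyond the wDG guarantee

The number of iterations guaranteed to gain a fixed factor of accuracy changes as follows. The new bounds are optimal in the sense of Theorem 6.

| Discrete gradient | wDG guarantee | This paper |
|---|---|---|
| Gonzalez ($d\ge2$) | $O(\kappa)$ | $O(\kappa^{2/3})$ |
| Itoh–Abe ($d\ge3$) | $O(\sqrt d\,\kappa)$ | $O((\kappa\log d)^{2/3})$ |

The difference lies in how the error (7) is absorbed. Inequality (3) charges it to the strong convexity, at the price of a factor $1/\mu$. Our proof charges it to the dissipation supplied by the exact chain rule, which is twice what Nesterov's argument needs.

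### 5.3 Issue 3: the optimal rate

The Gonzalez and symmetrized Itoh–Abe gradients coincide with the AVF on quadratics, so no quadratic test can reveal their loss. For Itoh–Abe, Theorem 5 requires $d\ge3$. It shows that the loss is intrinsic, but it does not by itself explain the two-dimensional quadratic experiment in [1].

For the classical examples, the restriction $sL\le S$ excludes little. On $f=\frac L2\|x\|^2$ all three equal the midpoint rule, and evaluating the characteristic polynomial of (2) at $-1$ shows that convergence requires $msL<2(1+m)$. A convergent tuning with $sL>S$ therefore has $m<4/S$.

Our lower bounds concern the iteration (2) and are not oracle bounds. In particular, they do not apply to cyclic coordinate methods with additional gradient extrapolation, which attain a square-root rate [17].

## 6 Concluding remarks

For linear discrete gradients with constant momentum and steps $O(1/L)$, only the exponents $1/2$ and $2/3$ occur. The AVF alone has the former, because it alone respects the direction of ridge functions. We have not proved a lower bound matching Theorem 3. It also remains open whether time-dependent parameters, or very large steps with little momentum, can improve the exponent $2/3$.

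## Appendix A Proofs for linear discrete gradients

### A.1 Proof of Lemma 1

The bound $\lambda\le K^2$ follows from (D3). For $f=\frac L2\|x\|^2$, (D1) gives $\langle\bar\nabla f(y,z)-\nabla f(z),y-z\rangle=\frac L2\|y-z\|^2$, so $\lambda\ge\frac12$. By (4), $\nabla_{\rm G}f(y,z)-\nabla f(z)$ is a sum of two orthogonal vectors, each of norm at most $\frac L2\|y-z\|$. This gives the Gonzalez bound.

The $i$th component of $\nabla_{\rm IA}f(y,z)$ is within $\frac L2|y_i-z_i|$ of $\partial_if(z^{[i-1]})$. Let $n=\lceil\log_2d\rceil$ and $i_l=2^l\lfloor(i-1)/2^l\rfloor$, so that $i_0=i-1$ and $i_n=0$. Then

$$\partial_if(z^{[i-1]})-\partial_if(z)=\sum_{l=0}^{n-1}(D_l)_i,\qquad(D_l)_i:=\partial_if(z^{[i_l]})-\partial_if(z^{[i_{l+1}]}).$$

Fix $l$ and group the indices $i$ by the value $j=i_{l+1}$. Within a group $i_l\in\{j,j+2^l\}$, so the nonzero entries of $D_l$ are entries of the single vector $\nabla f(z^{[j+2^l]})-\nabla f(z^{[j]})$. Their squares sum to at most $L^2\sum_{j<k\le j+2^l}(y_k-z_k)^2$. These ranges of $k$ are disjoint for different groups. Hence $\|D_l\|\le L\|y-z\|$, and summing over $l$ proves the claim. ∎

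### A.2 Proof of Lemma 2

Suppose that no such data exist, and fix a unit vector $w$. Since $p$ may be replaced by $-p$, the vector $\bar\nabla\phi_a(w,0)$ is parallel to $a$ for every admissible $\phi$ and every unit $a$ with $\langle a,w\rangle\ne0$.

By (D3), $\bar\nabla$ is exact on affine functions. Every smooth $\phi$ with bounded second derivative is an affine function plus a linear combination of two admissible functions. By (D2), the parallelism therefore holds for all such $\phi$.

A multiple of $a$ is determined by its inner product with $w$, which is prescribed by (D1). Hence $\bar\nabla\phi_a(w,0)=\nabla_{\rm AVF}\phi_a(w,0)$. In particular, the two agree on $\cos\langle\xi,\cdot\rangle$ and $\sin\langle\xi,\cdot\rangle$ whenever $\langle\xi,w\rangle\ne0$.

By (D2) and (D3), both sides are continuous in $f$ for the $C^1$ norm on the ball $\|x\|\le K$. Thus they agree for all $\xi$, and then for all $f\in C^1$ by the density of trigonometric polynomials. Finally, (D4) and (D3) extend the equality to all pairs $(y,z)$. This contradicts $\bar\nabla\ne\nabla_{\rm AVF}$. ∎

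### A.3 Proof of Theorem 1

Take $w,a,p,\phi$ from Lemma 2. For $\ell\in\{0,L-\mu\}$, the function $f_\ell=\frac\mu2\|x\|^2+\ell\phi_a$ belongs to $\mathcal F_{\mu,L}$. Since $\phi_a$ is constant in the direction $p$, inequality (3) at $y=w$, $z=0$, $x=w+tp$ reads

$$\Big(\frac\mu2-\beta-\gamma\Big)t^2-b_\ell t+\alpha-\beta\ge0,\qquad b_\ell:=\langle\bar\nabla f_\ell(w,0),p\rangle+(2\beta-\mu)\langle w,p\rangle.$$

This holds for all $t\in\mathbb R$. Hence $\beta+\gamma\le\mu/2$ and $\alpha\ge\beta$, and using $\beta+\gamma\ge0$ we get

$$b_\ell^2\le4\Big(\frac\mu2-\beta-\gamma\Big)(\alpha-\beta)\le2\mu(\alpha+\gamma).$$

By (D2), $b_{L-\mu}-b_0=(L-\mu)\langle\bar\nabla\phi_a(w,0),p\rangle$. The claim follows with $c=\frac18\langle\bar\nabla\phi_a(w,0),p\rangle^2$. ∎

## Appendix B Convergence analysis

We omit the index $k$, mark the index $k+1$ by a plus sign, and write $g=\bar\nabla f(x^+,z)$. If $x^+=z-sg$, then (1) and (7) give

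$$f(x^+)=f(z)-s\|g\|^2,\qquad\|\nabla f(z)-g\|\le s\lambda L\|g\|.\tag{B1}$$

### B.1 Proof of Theorem 2

Since $f$ is also $(\tau^2/s)$-strongly convex, we may assume $\tau^2=s\mu$. Put $u=z-(1-\tau)x-\tau x^*$. The definitions of $m$ and $v$ give

$$z=\frac{x+\tau v}{1+\tau},\qquad u=\tau\big((1-\tau)v+\tau z-x^*\big),\qquad\tau(v^+-x^*)=u-sg.$$

By the last identity,

$$\frac\mu2\|v^+-x^*\|^2=\frac{\|u\|^2}{2s}-\langle g,u\rangle+\frac s2\|g\|^2.$$

By strong convexity,

$$f(z)-f^*\le(1-\tau)(f(x)-f^*)+\langle\nabla f(z),u\rangle-\frac{\tau\mu}2\|z-x^*\|^2.$$

By (B1) and Young's inequality,

$$\langle\nabla f(z)-g,u\rangle\le\frac s2\|g\|^2+(s\lambda L)^2\frac{\|u\|^2}{2s}.$$

We combine these three relations with the equality in (B1). The terms in $\|g\|^2$ cancel, leaving

$$E^+\le(1-\tau)(f(x)-f^*)+\Big[\frac{\|u\|^2}{2s}-\frac{\tau\mu}2\|z-x^*\|^2\Big]+(s\lambda L)^2\frac{\|u\|^2}{2s}.$$

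Now $\|u\|^2/(2s)=\frac\mu2\|(1-\tau)v+\tau z-x^*\|^2$. By convexity of the squared norm, the bracket is at most $(1-\tau)\frac\mu2\|v-x^*\|^2$. Moreover, $(1-\tau)v+\tau z$ is a convex combination of $x$ and $v$, so

$$\frac{\|u\|^2}{2s}\le\frac\mu2\max\{\|x-x^*\|^2,\|v-x^*\|^2\}\le E.$$

This proves the recursion. For the stated $s$, we have $\tau=(2\lambda\kappa)^{-2/3}\le1$ and $(s\lambda L)^2=\tau/4$. ∎

### B.2 Proof of Theorem 3

Let $a=A_{k+1}-A_k$. By (8), $x^+=z-sg$ with $s=a^2/A_{k+1}\le h^2$. Convexity and (B1) give

$$A_{k+1}(f(x^+)-f^*)\le A_k(f(x)-f^*)+a\langle\nabla f(z),v-x^*\rangle-a^2\|g\|^2.$$

For $E^{(k)}=A_k(f(x^{(k)})-f^*)+\frac12\|v^{(k)}-x^*\|^2$, it follows that

$$E^+\le E+a\langle\nabla f(z)-g,v-x^*\rangle-\frac{a^2}2\|g\|^2\le E+\frac{(h^2\lambda L)^2}2\|v-x^*\|^2\le\Big(1+\frac1{2N}\Big)E.$$

Thus $A_N(f(x^{(N)})-f^*)\le\frac{\sqrt e}2\|v^{(0)}-x^*\|^2$. The claim follows from $A_N=N^2h^2/4$ and $2\sqrt{2e}<5$. ∎

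### B.3 Proof of Lemma 3

Take $f=\frac\mu2\|x\|^2$ and $x^{(-1)}=x^{(0)}\ne0$. A solution exists because $\lambda q\le\frac12$. By (7), $\|sg\|\le q\|z\|+\lambda q\|sg\|$, so $\|sg\|\le2q\|z\|$. With $u^{(k)}=x^{(k)}-x^{(k-1)}$, this gives

$$\|u^+-(1-\delta)u\|\le2q(\|x\|+\|u\|).$$

*Case $\delta\ge4\sqrt q$.* Put $\varepsilon=8q/\delta$, so that $\varepsilon^2\le4q<1$. If $\|u\|\le\varepsilon\|x\|$, then

$$\|u^+\|\le\big((1-\delta)\varepsilon+4q\big)\|x\|=(\varepsilon-4q)\|x\|\le\varepsilon(1-\varepsilon)\|x\|.$$

Hence $\|x^+\|\ge(1-\varepsilon)\|x\|$ and $\|u^+\|\le\varepsilon\|x^+\|$. By induction, $1-\rho\le2\varepsilon\le20q/(\delta+\sqrt q)$.

*Case $\delta<4\sqrt q$.* Put $V=\|u\|+\sqrt q\|x\|$. Then $\|u^+-u\|\le5\sqrt q\,V$, and

$$V^+\ge(1-\sqrt q)\|u^+\|+\sqrt q\|x\|\ge(1-6\sqrt q)V.$$

Since $V^{(k)}\le3\max\{\|x^{(k)}\|,\|x^{(k-1)}\|\}$, we obtain $1-\rho\le12\sqrt q\le60q/(\delta+\sqrt q)$. ∎

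## Appendix C Construction of the counterexamples

By (D2), we may replace $f$ by $sf$. We therefore assume $s=1$ and $\mu=q$ in this appendix.

### C.1 Proof of Theorem 4

We use the following extension theorem ([18]; see [19] for finite sets).

**Proposition 2** *Let $X\subset\mathbb R^d$, $F:X\to\mathbb R$, $G:X\to\mathbb R^d$ and $M>0$. Suppose that for all $x,x'\in X$,*

$$F(x')-F(x)-\langle G(x),x'-x\rangle\ge\frac1{2M}\|G(x')-G(x)\|^2.\tag{C1}$$

*Then there is $\Psi\in\mathcal F_{0,M}$ with $\Psi=F$ and $\nabla\Psi=G$ on $X$.*

Take $w,a,p,\phi$ from Lemma 2. The vectors $w$ and $p$ are linearly independent, because $\langle a,w\rangle\ne0=\langle a,p\rangle$.

Let $N=\lfloor\pi/\theta_0\rfloor$ and $\theta=2\pi/N$. For $\theta_0\le1$ we have $2\theta_0\le\theta\le4\theta_0$, so $\delta+q\le\theta^2/4$. Put $b=1+\delta/\theta^2\in[1,2]$. Below, $O(\cdot)$ and $o(\cdot)$ refer to $\theta\to0$. They are uniform in $\delta$, $q$ and all indices.

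**Step 1: the orbit.** For $j\in\mathbb Z$, let

$$Z(t)=-w\cos t+p\sin t,\qquad t_j=j\theta,\qquad y_j=Z(t_j),\qquad z_j=y_{j-1}+m(y_{j-1}-y_{j-2}).$$

The $N$-periodic sequence $x^{(k)}=y_k$ solves (2) if

$$\bar\nabla f(y_j,z_j)=z_j-y_j\quad\text{for all }j.\tag{C2}$$

The right-hand side equals

$$z_j-y_j=2(1-\cos\theta)y_{j-1}-\delta(y_{j-1}-y_{j-2})=\theta^2y_j-b\theta^3Z'(t_j)+O(\theta^4).\tag{C3}$$

Write $y_j-z_j=r_jw_j$ with $r_j>0$ and $\|w_j\|=1$. Then

$$r_j=\theta^2\|Z(t_j)\|+O(\theta^3),\qquad w_j=-\frac{Z(t_j)}{\|Z(t_j)\|}+O(\theta).$$

**Step 2: cancelling the circulation.** Let $a(t)$ be the orthogonal projection of $a$ onto $Z'(t)^\perp$, and set

$$e(t)=\bar\nabla\phi_{a(t)}\Big(-\frac{Z(t)}{\|Z(t)\|},\,0\Big).$$

The map $(a',w')\mapsto\bar\nabla\phi_{a'}(w',0)$ is continuous in $w'$. By (D2) and (D3), it is continuous in $a'$ uniformly over unit $w'$. Hence it is uniformly continuous on $\{\|a'\|\le1,\ \|w'\|=1\}$.

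By Lemma 2, $\langle e(0),Z'(0)\rangle<0$. We can therefore choose a smooth $2\pi$-periodic $\chi\ge0$, supported where $\langle e,Z'\rangle<0$, with $\int_0^{2\pi}\chi=\int_0^{2\pi}\|Z'\|^2$. Define

$$\ell=\frac{\chi}{\|Z\|\,|\langle e,Z'\rangle|},\qquad n=-Z'-\ell\,\|Z\|\,e,$$

with $\ell=0$ outside the support of $\chi$. Both functions are bounded, and $\langle n,Z'\rangle=\chi-\|Z'\|^2$ has mean zero. Thus there is a smooth $2\pi$-periodic function $R$ with

$$R'=\langle n,Z'\rangle.\tag{C4}$$

**Step 3: local pieces.** Put $a_j=a(t_j)$, $Q(x)=\frac q2\|x\|^2$, and

$$\varphi_j(x)=b\theta\,\ell(t_j)\,r_j^2\,\phi_{a_j}\Big(\frac{x-z_j}{r_j}\Big).$$

Each $\varphi_j$ belongs to $\mathcal F_{0,M}$ with $M:=2\theta\max\ell$. By (D4) and the uniform continuity above,

$$\bar\nabla\varphi_j(y_j,z_j)=b\theta\,\ell(t_j)\,r_j\bar\nabla\phi_{a_j}(w_j,0)=b\theta^3\ell(t_j)\|Z(t_j)\|\,e(t_j)+o(\theta^3).$$

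By (7), $\bar\nabla Q(y_j,z_j)=qy_j+O(\theta^4)$. Together with (C3), these give

$$g_j:=z_j-y_j-\bar\nabla(Q+\varphi_j)(y_j,z_j)=(\theta^2-q)y_j+b\theta^3n(t_j)+o(\theta^3).\tag{C5}$$

Define

$$F_j=\frac{\theta^2-q}2\|y_j\|^2+b\theta^3R(t_j),\qquad\psi_j(x)=F_j+\langle g_j,x-y_j\rangle+\varphi_j(x).$$

All these data are $N$-periodic in $j$. By construction, $\bar\nabla(Q+\psi_j)(y_j,z_j)=z_j-y_j$ holds exactly.

**Step 4: gluing.** Let $B_j$ be the closed ball about $z_j$ of radius $Kr_j$. Its points lie within $O(\theta^2)$ of $y_j$.

For $i\not\equiv j\pmod N$, choose representatives with $\Delta:=|t_j-t_i|\in[\theta,\pi]$. Since $w$ and $p$ are independent, $c_0\Delta\le\|y_j-y_i\|=O(\Delta)$ for some $c_0>0$. Hence the $N$ balls are disjoint for small $\theta$. We verify (C1) for the data $(F,G)=(\psi_j,\nabla\psi_j)$ on $B_j$.

For two points in the same ball, (C1) holds because $\psi_j\in\mathcal F_{0,M}$. For $x\in B_i$ and $x'\in B_j$ with $i\not\equiv j$, the left-hand side of (C1) is

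$$\big[F_j-F_i-\langle g_i,y_j-y_i\rangle\big]+\langle g_j-g_i,x'-y_j\rangle+\big[\varphi_j(x')-\varphi_i(x)\big]-\langle\nabla\varphi_i(x),x'-x\rangle.\tag{C6}$$

By (C5), the first term equals

$$\frac{\theta^2-q}2\|y_j-y_i\|^2+b\theta^3\big[R(t_j)-R(t_i)-\langle n(t_i),y_j-y_i\rangle\big]+o(\theta^3\Delta).$$

By (C4) and Taylor expansion of $R$ and $Z$, the last bracket is $O(\Delta^2)$. Since $q\le\theta^2/4$ and $\theta\le\Delta$, the first term of (C6) is at least $(\frac38c_0^2-o(1))\theta^2\Delta^2$.

The remaining three terms are all $O(\theta^3\Delta^2)$:

- By (C5), $g_j-g_i=O(\theta^2\Delta)$, so the second term is $O(\theta^4\Delta)$.
- Each $\varphi_j$ is $O(\theta^5)$ on $B_j$, which bounds the third term.
- The vector $\nabla\varphi_i(x)$ is $a_i$ times a scalar of size $O(\theta^3)$. Since $a_i\perp Z'(t_i)$, we have $\langle a_i,x'-x\rangle=\langle a_i,y_j-y_i\rangle+O(\theta^2)=O(\Delta^2)$.

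Thus (C6) is at least $\frac14c_0^2\theta^2\Delta^2$ for small $\theta$. On the other hand, $\nabla\psi_j(x')-\nabla\psi_i(x)=O(\theta^2\Delta)$, and $M$ is a fixed positive multiple of $\theta$. The right-hand side of (C1) is therefore $O(\theta^3\Delta^2)$, and (C1) holds for small $\theta$.

Let $\Psi$ be given by Proposition 2, and put $f=Q+\Psi$. Then $f\in\mathcal F_{q,q+M}$ with $q+M\le C\theta_0$. Since $\nabla(\Psi-\psi_j)$ vanishes on $B_j$, (D2) and (D3) give $\bar\nabla\Psi(y_j,z_j)=\bar\nabla\psi_j(y_j,z_j)$. Hence (C2) holds. ∎

### C.2 Proof of Theorem 5

For a symmetric matrix $A$, let $A^\triangle$ be the skew-symmetric matrix with entries $\operatorname{sgn}(j-k)A_{jk}$. For $f=\frac12x^\top Ax$, formula (4) gives

$$\nabla_{\rm IA}f(y,z)=Az+\tfrac12(A+A^\triangle)(y-z).$$

**Step 1: a projection with a large skew part on its kernel.** Let $r=\lfloor(d+2)/4\rfloor$, and let $u_l=d^{-1/2}(e^{2\pi\mathrm ilj/d})_{j=1}^d$ be the Fourier vectors. Then $P=\sum_{|l|<r}u_lu_l^*$ is a real orthogonal projection. We have $Pu_r=0$, because $1\le2r-1\le d/2$.

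Let $J$ be the compression of $P^\triangle$ to $\ker P$, and let $\sigma=\|J\|$. As $J$ is real and skew-symmetric, $\pm\mathrm i\sigma$ are eigenvalues of $J$. For $0<n<d$, we have

$$\sum_{k=1}^{d-1}(d-k)\sin\frac{2\pi nk}d=\frac d2\cot\frac{\pi n}d.$$

Consequently,

$$u_r^*P^\triangle u_r=\frac1{d^2}\sum_{n=1}^{2r-1}\sum_{j,k}\operatorname{sgn}(j-k)\,e^{-2\pi\mathrm in(j-k)/d}=-\frac{\mathrm i}d\sum_{n=1}^{2r-1}\cot\frac{\pi n}d.$$

All the cotangents are nonnegative, and the first is positive. The sum includes every $n\le d/4$, and for these $\cot(\pi n/d)\ge d/(4n)$. Hence $\sigma\ge c_1\log d$ for all $d\ge3$, with an absolute constant $c_1>0$.

**Step 2: a nonreal eigenvalue.** Put $\theta=\theta_0$, $\ell=6/\sigma$ and $A=\theta^2I+\ell\theta P$. If $\theta\le\ell$, the spectrum of $A$ lies in $[q,2\ell\theta]$. Thus $f\in\mathcal F_{\mu,L}$ when $C=12/c_1$.

With $T=\frac12(P+P^\triangle)$, the second equation of (2) becomes

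$$W(x^{(k+1)}-z^{(k)})=-Az^{(k)},\qquad W=\big(1+\tfrac{\theta^2}2\big)I+\ell\theta T.$$

We look for $\omega=\theta^2(1+\theta\nu)$ with $\det(\omega W-A)=0$. Locally uniformly in $\nu\in\mathbb C$,

$$\omega W-A=\theta^3\big(\nu I+\ell T+O(\theta)\big)-\ell\theta P.$$

After multiplication from the left by $\theta^{-3}(I-P)+\theta^{-1}P$, this matrix converges to $(I-P)(\nu I+\ell T)-\ell P$ as $\theta\to0$. With respect to $\ker P\oplus\operatorname{ran}P$, the limit is block triangular with diagonal blocks $\nu I+\frac\ell2J$ and $-\ell I$. Its determinant is a nonzero polynomial in $\nu$ that vanishes at $\nu=-3\mathrm i$. By Hurwitz's theorem, there are $\nu=-3\mathrm i+o(1)$ and $u\ne0$ with $Au=\omega Wu$.

**Step 3: instability.** The sequence $x^{(k)}=(1+\xi)^ku$ is a complex solution of (2) if

$$\xi^2+\delta\xi+\omega\big(1+(2-\delta)\xi\big)=0.$$

Substitute $\xi=\mathrm i\theta+\theta^2\zeta$ and $\delta=b\theta^2$, where $b\in[0,1]$, and divide by $\theta^3$. The equation becomes

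$$\mathrm i(2\zeta+b-1)+o(1)=0,$$

uniformly for $b\in[0,1]$ and bounded $\zeta$. By Rouché's theorem, it has a root $\zeta=(1-b)/2+o(1)$. For this root,

$$|1+\xi|^2=1+(2-b+o(1))\theta^2>1$$

once $\theta\le c_d$. The recursion is real and linear, so the real or the imaginary part of this sequence is an exponentially growing real solution. ∎
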